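# Sampling where a random walk ends: a quantum speedup governed by the maximum effective resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarret and Wan find a marked vertex in a tree by repeatedly sampling an electric flow and restarting from the sampled vertex. Their bound depends on a maximum effective resistance. We show that the analogous bound holds on every weighted graph, and for a harder task: sampling the first marked vertex that a random walk reaches.

Let $W$ be the total weight and $R_{\max}$ the largest resistance between a vertex and the marked set. Given a bound $C\ge WR_{\max}$, our algorithm samples this vertex to total variation error $\varepsilon$ with $O(\sqrt C\log^2C\log^2(1/\varepsilon))$ quantum walk queries and $O(\sqrt C)$ vertex registers. Consequently, a reversible continuous-time Markov chain with a known bound $H$ on its hitting times can be sampled at any prescribed time, to constant error, with $\widetilde O(\sqrt H)$ queries.

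For *finding* a marked vertex, it is known that $R_{\max}$ can be replaced by the resistance $R(r)$ of the starting vertex. We prove that this is impossible for sampling. For every $\delta>0$, sampling to a sufficiently small constant error requires $(WR(r))^{1-\delta}$ queries on some weighted graphs of polynomial size, which nearly matches the classical walk.

## 1 Introduction

Start a random walk at a vertex $r$ of a weighted graph and stop it when it first reaches a marked vertex. The law of that vertex is the *arrival distribution*, or harmonic measure. Many uses of random walks need this law rather than an arbitrary marked vertex. Examples are the pointwise solution of boundary value problems, label propagation and personalised PageRank. Most quantum walk search algorithms give no control over which marked vertex they return.

The backtracking algorithm of Jarret and Wan [1] suggests a way to gain that control. It prepares the electric flow from the current vertex to the marked set, measures it, and continues from the outcome. Apers and Piddock [6] later showed that a process of this kind has exactly the arrival distribution of the random walk. On trees it ends after logarithmically many measurements, and Jarret and Wan asked for a counterpart of this fact on general graphs. The literal counterpart is false, since expanders can require polynomially many measurements [6].

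In this paper, we show that the resulting complexity bound nevertheless extends to all graphs. The proof has two parts. First, after $i$ flow samples, the remaining hitting time, suitably discounted, is $\widetilde O(WR_{\max}/i)$ in expectation. Second, we let the flow leak from every vertex at a rate that grows linearly with $i$. The whole sequence of samples can then be generated by one damped quantum walk, in which the costs of the samples add in quadrature and the error decays exponentially.

We also show that the maximum in $R_{\max}$ is necessary. In terms of the root's resistance alone, finding has a quadratic quantum speedup, while sampling has no polynomial speedup that holds for all constant errors.

### 1.1 Previous work

Belovs [3] detects marked vertices in $O(\sqrt{WR(r)})$ steps, and Montanaro [2] applies this walk to backtracking. Jarret and Wan obtain the following search bound.

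**Theorem 1 ([1]).** *In a bounded-degree tree with at most $T$ vertices, a marked vertex can be found with $\widetilde O(\sqrt{T\bar\eta_{\max}})$ queries. Here $\bar\eta_{\max}$ is the largest finite resistance between a vertex and the marked vertices of its subtree.*

For finding, the maximum turned out to be unnecessary.

**Theorem 2 ([4, 5]).** *Given suitable bounds on $W$ and $R(r)$, a marked vertex of any weighted graph can be found with $\widetilde O(\sqrt{WR(r)})$ queries.*

Apers and Piddock [6] call repeated electric flow sampling the *elfs process*. They compute its transition law and the expected decrease of the hitting time in one step. Lemma 8 and Eq. (6) below are versions of their identities with leakage. On trees they sample the arrival distribution with $\widetilde O(\sqrt{\mathrm{HT}}/\varepsilon^2)$ queries, where $\mathrm{HT}$ is the hitting time from $r$. The best previous general result is due to Apers, Roland and Zhang.

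**Theorem 3 ([7]).** *Given upper bounds $\mathrm{HT}$ on the hitting time and $\mathrm{EHT}$ on the expected length of the elfs process, the arrival distribution can be sampled to error $\varepsilon$ with $\widetilde O(\sqrt{\mathrm{HT}\cdot\mathrm{EHT}}/\varepsilon^2)$ queries. On $n$-vertex expanders, $O(\sqrt n/\varepsilon^2)$ queries suffice, and $O(\sqrt n/\varepsilon^3)$ suffice to estimate the mean of a binary label to error $\varepsilon$.*

Their algorithm composes the transducers of Belovs, Jeffery and Yolcu [8]. We use the same two ideas: feed the input in gradually, and keep the history of samples coherent. The leakage, its schedule and the decay estimate are new. Quantum fast-forwarding [9] solves a different problem, since its amplitudes, rather than its probabilities, follow the law of the walk.

Our lower bound uses Zhandry's compressed oracle [10]. Its nearly invariant subspace is close in spirit to the one used for welded trees in [11]. The interpolation in the size of the graph follows [12, 13].

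### 1.2 Main results

Errors of samplers are measured in total variation, and $0<\varepsilon\le1/4$. In our bounds, $\widetilde O$ hides factors polylogarithmic in $C$ and $1/\varepsilon$. We count queries and memory, not other gates. A *register* holds one vertex name.

**Theorem 4.** *Given $C\ge\max\{2,WR_{\max}\}$, the arrival distribution of any weighted graph can be sampled to error $\varepsilon$ with*
$$O\big(\sqrt C\,\log^2C\,\log^2(1/\varepsilon)\big)$$
*queries, using $O(\sqrt C)$ registers and $O(\log(C/\varepsilon))$ further qubits. For any integer $1\le B\le\sqrt C$, the number of registers can be reduced to $O(B)$ by using $\widetilde O(C^{2/3}B^{-1/3})$ queries.*

For example, take a box of side $\ell$ with marked boundary and unknown weights in $[1,2]$. The cost is $\widetilde O(\ell)$ in two dimensions and $\widetilde O(\ell^{3/2})$ in three. The random walk from the centre takes $\Theta(\ell^2)$ steps.

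Theorem 4 improves the dependence on $\varepsilon$ in Theorem 3 from polynomial to polylogarithmic. At constant error, Theorem 3 can be better when $\mathrm{HT}\ll WR_{\max}$, but it can also be polynomially worse. To see this, mark $\sqrt n$ vertices of an $n$-clique. Give the root a loop of weight $n^2$ and an edge of weight $n$ to an unmarked vertex. The clique calculation in [6] gives $\sqrt{\mathrm{HT}\cdot\mathrm{EHT}}=\Omega(n^{3/4})$, whereas $\sqrt{WR_{\max}}=O(\sqrt n)$.

**Corollary 5.** *Given $C$ as above and oracle access to boundary values in $[0,1]$ on the marked set, their harmonic extension at $r$ can be estimated to error $\varepsilon$, with probability $2/3$, using $\widetilde O(\sqrt C/\varepsilon)$ queries.*

**Corollary 6.** *Let $P$ be an irreducible reversible chain, and let $H\ge2$ be a known bound on all expected hitting times between its states. For every state $r$ and every $t\ge0$, the law $e^{-t(I-P)}(r,\cdot)$ can be sampled to error $\varepsilon$ with $\sqrt H\,\mathrm{poly}(\log H,1/\varepsilon)$ queries.*

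The first bound of Theorem 4 and the bound of Corollary 5 are optimal up to logarithms (Section 5). Our second theorem separates sampling from finding.

**Theorem 7.** *For every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that the following holds for all large $C$. Sampling the arrival distribution to error $\varepsilon$ requires at least $C^{1-\delta}$ queries on weighted graphs with $\mathrm{poly}(C)$ vertices and $WR(r)\le C$.*

The classical walk takes at most $WR(r)$ steps in expectation. In the hard graphs, every vertex except the root has at most five neighbours.

## 2 Preliminaries

### 2.1 Setting

The graph is finite and has symmetric weights $w_{xy}\ge0$, with loops allowed. Put $d_x=\sum_yw_{xy}>0$ and $W=\sum_xd_x$. The walk moves from $x$ to $y$ with probability $w_{xy}/d_x$. The marked set $M$ meets every component. We write $R(x)$ for the effective resistance between $x$ and $M$, and $R_{\max}=\max_xR(x)$.

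We are given the name of $r$, an oracle for membership in $M$, and a unitary, controlled on its first register, that maps $|x,0\rangle$ to
$$|\phi_x\rangle=\sum_y\sqrt{w_{xy}/d_x}\;|x,y\rangle .$$
A query is a possibly controlled call to either oracle or its inverse. Names are bit strings, and some strings may be unused.

In Sections 2–4 we first add at each vertex $x$ a loop of weight $d_x$, stored as a separate basis state. This doubles $W$ and changes neither the resistances nor the arrival distribution. All notation, including $C$, then refers to the new graph.

### 2.2 Notation

The Laplacian is $(Lu)_x=\sum_yw_{xy}(u_x-u_y)$, and $\tau$ is the hitting time of $M$. For $z\notin M$ and $0<\alpha\le1$, let $g$ vanish on $M$ and satisfy
$$(Lg)_x+\alpha d_xg_x=[x=z]\qquad(x\notin M).\tag{1}$$
This is the voltage of a unit current entering at $z$ when $M$ is grounded and each vertex leaks to ground with conductance $\alpha d_x$. The maximum principle and Rayleigh monotonicity give $0\le g_x\le g_z\le R_{\max}$. Together with Eq. (1) at $z$, this gives $1/2\le d_zg_z\le C$.

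Put $H_\alpha(z)=\sum_xd_xg_x\le C$, and $H_\alpha=0$ on $M$. By symmetry of $L$, we have $(LH_\alpha)_x=d_x(1-\alpha H_\alpha(x))$ off $M$. Hence $H_\alpha(z)=\mathbb E_z\sum_{j=1}^{\tau}(1+\alpha)^{-j}$ is a discounted hitting time. It is non-increasing in $\alpha$, and
$$\Pr_z[\tau\ge1/\alpha]\le2\alpha H_\alpha(z).\tag{2}$$

Let $\Pi$ project onto the span of the $\phi_x$ with $x\notin M$. Let $\Pi_-$ project onto the antisymmetric vectors supported on edges, and let $\mathcal E$ be the sum of the two ranges. The added loops give $\|\Pi\Pi_-\|^2\le1/2$. The nonzero eigenvalues of $\Pi+\Pi_-$ are therefore at least $1-1/\sqrt2$, so
$$\|a\|^2\le4\big(\|\Pi a\|^2+\|\Pi_-a\|^2\big)\qquad(a\in\mathcal E).\tag{3}$$

### 2.3 Flow steps

As in [1], a parameter $\eta\ge1$ serves as a guess for a resistance. For $z\notin M$, set
$$\zeta=\frac{d_zg_z}{\eta},\qquad \rho=\frac{2\zeta}{g_z(1+\zeta)^2},\qquad m_x=\rho g_x^2 .$$
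A *flow step* from $z$ with parameters $(\alpha,\eta)$ has three kinds of outcome.

- It *stays* at $z$ with probability $(\zeta-1)^2/(\zeta+1)^2$.
- It *jumps* to $x$ with probability $\rho\sum_yw_{xy}(g_x-g_y)^2$.
- It *stops* at $x$ with probability $2\alpha d_xm_x$.

From a marked vertex it always stays, and we put $m=0$. A sequence of flow steps ends at its first stop.

**Lemma 8.** *The position after a flow step has law $\mathbf 1_z-Lm$. In particular, the step preserves the expectation of every function that is harmonic off $M$.*

*Proof.* Use $(g_x-g_y)^2=2g_x(g_x-g_y)-(g_x^2-g_y^2)$ and Eq. (1). The probability of jumping to $x$ becomes
$$2\rho g_z[x=z]-2\alpha d_xm_x-(Lm)_x .$$
The probability of staying is $1-2\rho g_z$, which proves the first claim. If $Lh=0$ off $M$, then $\langle Lm,h\rangle=\langle m,Lh\rangle=0$, because $m$ vanishes on $M$. ∎

### 2.4 Diffusion operators

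Fix a source $z$ and parameters $\gamma,\lambda\in(0,1]$ and $\eta\ge1$. Put $\kappa=1/(2\gamma\eta)$. Adjoin to the edge space the states $|\mathrm{feed}\rangle$, $|\mathrm{stop},x\rangle$ and $|\mathrm{jump},x,y\rangle$.

A *tick* takes a vector $b\in\mathcal E$ and a feed amplitude $\iota$, and applies two maps. The first is the reflection that fixes the vectors
$$|\psi_x\rangle=|\phi_x\rangle+\sqrt\lambda\,|\mathrm{stop},x\rangle+[x=z]\sqrt\kappa\,|\mathrm{feed}\rangle\qquad(x\notin M)$$
and negates their orthogonal complement. It produces an edge vector $a\in\mathcal E$, stop amplitudes $s_x$, and a new feed amplitude $o$. We interpret $o$ as the outcome "stay".

The second map replaces $a$ by the edge vector $b'\in\mathcal E$ and the jump amplitudes $j$, where
$$b'=a-\frac{2}{1+\gamma}\Pi_-a,\qquad j=\frac{2\sqrt\gamma}{1+\gamma}\Pi_-a .$$

A tick is an isometry. The first map costs $O(1)$ queries, since conjugation by the walk oracle turns $\phi_x$ into $|x,0\rangle$. The second needs only the swap of the two registers.

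## 3 Algorithms

Algorithm 1 samples $N$ consecutive flow steps. A *history* is a list of outcomes, each of the form "stay" or "jump, $x$, $y$". Its current vertex is the $x$ of its last jump, or the starting vertex if it has no jump.

The *interior* has one copy of $\mathcal E\oplus\mathbb C|\mathrm{feed}\rangle$ for each history of length less than $N$. We write $e$ for the feed state of the empty history.

A *global tick* applies a tick to every copy. A history of length $i-1$ uses its current vertex as the source, with parameters $\gamma_i,\lambda_i,\eta_i$. Stay and jump amplitudes then move to the feed states of the extended histories. Stop amplitudes, and histories that reach length $N$, leave the interior as output and keep their histories. This costs $O(1)$ queries and $O(N)$ registers.

**Algorithm 1 (sample a sequence of flow steps).** The input is a starting vertex, parameters $(\alpha_i,\eta_i)_{i\le N}$, and an error $\varepsilon$.

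1. Set $1/\lambda_0=2N+2(\sum_i1/\alpha_i)^{1/2}$, $\gamma_i=\min\{1,\alpha_i/(2\lambda_0)\}$ and $\lambda_i=\alpha_i/(2\gamma_i)$. Set $T=\lceil c_0\lambda_0^{-1}\log(1/\varepsilon)\rceil$ for a large constant $c_0$.
2. Prepare the uniform superposition of $4T$ clock states, orthogonal to the interior and the output.
3. For $k=1,\dots,4T$, exchange the $k$th clock state with $e$, apply a global tick, and tag the new output with $k$.
4. Apply one round of amplitude amplification [14] to Steps 2–3, with tags $k>3T$ as the good outcomes. Measure.

Algorithm 2 uses a leakage rate that grows linearly along the sequence.

**Algorithm 2 (sample the arrival distribution).** The input is $r$, $C$, $\varepsilon$ and a block length $B\le\lceil\sqrt C\rceil$.

1. Set $N=\lceil(CB)^{1/3}\rceil$, $J=\lceil\log_2C\rceil+1$, $\bar C=3JC$, $\ell=\sum_{i\le N}1/i$ and $\alpha_i=i/(8\ell\bar C)$. Start at $r$.
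2. Repeat the following round $\lceil\log_2(2/\varepsilon)\rceil$ times, always continuing from the current vertex.
   - Draw $\eta_1,\dots,\eta_N$ independently and uniformly from $\{1,2,4,\dots,2^{J-1}\}$.
   - Perform the flow steps $(\alpha_i,\eta_i)$ until the first stop, calling Algorithm 1 on consecutive blocks of at most $B$ steps.
   - Take $\lceil1/\alpha_{N+1}\rceil$ classical walk steps, halting on $M$.
3. Return the current vertex.

## 4 Analysis

### 4.1 One tick

The first lemma shows that a constant feed produces an exact flow step. The second shows that no amplitude can remain trapped.

**Lemma 9.** *Let $\alpha=2\gamma\lambda\le1$. There is a $b\in\mathcal E$ such that the tick with input $(b,\iota=1)$ returns $b'=b$. Its stay, jump and stop outcomes have the probabilities of the flow step $(\alpha,\eta)$.*

*Proof.* If $z\in M$, take $b=0$. Otherwise put
$$c=\frac{2\gamma\sqrt{\kappa d_z}}{1+\zeta},\qquad p_x=c\sqrt{d_x}\,g_x,\qquad U=\sum_xp_x\phi_x,\qquad Y=\frac{\Pi_-U}{\gamma}.$$
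Then $Y_{xy}=c\sqrt{w_{xy}}(g_x-g_y)/(2\gamma)$ and $\sqrt\kappa\,p_z=\zeta/(1+\zeta)$. For $x\notin M$, Eq. (1) gives
$$\langle\phi_x|Y\rangle=-\lambda p_x+[x=z]\frac{\sqrt\kappa}{1+\zeta}.$$

Take $b=U-Y$. We claim that the reflection outputs
$$a=U+Y,\qquad s_x=2\sqrt\lambda\,p_x,\qquad o=\frac{\zeta-1}{\zeta+1}.$$
The sum of the input and this output is $2\sum_xp_x\psi_x$. Their difference is orthogonal to every $\psi_x$, because
$$2\langle\phi_x|Y\rangle+2\lambda p_x+[x=z]\sqrt\kappa\,(o-1)=0 .$$
These two facts prove the claim.

Since $\Pi_-a=(1+\gamma)Y$, we get $b'=b$ and $j=2\sqrt\gamma\,Y$. Finally $c^2/\gamma=\rho$, so $|j_{xy}|^2=\rho w_{xy}(g_x-g_y)^2$ and $|s_x|^2=2\alpha d_xm_x$. ∎

**Lemma 10.** *For every $b\in\mathcal E$ and every $\iota$,*
$$\|b\|^2+|\iota|^2\le\frac4\lambda\|s\|^2+\frac4\gamma\big(|\iota|^2+|o|^2+\|j\|^2\big).$$

*Proof.* The sum of the input and output of the reflection lies in the span of the $\psi_x$, and their difference is orthogonal to that span. For $x\notin M$, this says
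$$\langle\phi_x|a+b\rangle=\frac{s_x}{\sqrt\lambda},\qquad\langle\phi_x|a-b\rangle=-\sqrt\lambda\,s_x+[x=z]\sqrt\kappa\,(\iota-o).$$
Add these equations and use $\kappa\le1/(2\gamma)$ to obtain
$$\|\Pi a\|^2\le\frac{\|s\|^2}{2\lambda}+\frac{|\iota|^2+|o|^2}{2\gamma}.$$
Also $\|\Pi_-a\|^2\le\|j\|^2/\gamma$. Now apply Eq. (3) in the identity $\|b\|^2+|\iota|^2=\|a\|^2+\|s\|^2+|o|^2$. ∎

### 4.2 Algorithm 1

**Proposition 11.** *For any $\alpha_i\in(0,1]$ and $\eta_i\ge1$, Algorithm 1 samples the sequence of flow steps to error $\varepsilon$. Its number of queries is*
$$O\Big(\Big(N+\sqrt{\textstyle\sum_i1/\alpha_i}\Big)\log(1/\varepsilon)\Big).$$

*Proof.* Write a global tick as $\xi\mapsto\mathsf D\xi\oplus\mathsf Z\xi$, where $\mathsf D\xi$ is the interior part and $\mathsf Z\xi$ is the output.

*Decay.* Put $\delta_i=\lambda_0/\gamma_i$. The choice of parameters gives $\lambda_0\le\lambda_i\le1$ and
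$$\sum_i\delta_i\le\lambda_0N+2\lambda_0^2\sum_i1/\alpha_i\le1 .$$
Let $v_i=3-2\sum_{k<i}\delta_k$. Define a weighted squared norm $\|\cdot\|_*^2$ as follows. For histories of length $i-1$, the feed state has weight $v_i$ and the edge space has weight $v_i-\delta_i$. All weights lie in $[1,3]$.

In one copy, the feed amplitude starts $\delta_i$ above the weight of the edge space. The stay and jump amplitudes end at least $\delta_i$ below it, and the stop amplitudes leave. Since a tick is an isometry, that copy loses at least
$$\|s\|^2+\delta_i\big(|\iota|^2+|o|^2+\|j\|^2\big)\ge\frac{\lambda_0}4\big(\|b\|^2+|\iota|^2\big),$$
by Lemma 10. Different copies have orthogonal images, so
$$\|\mathsf D\xi\|_*^2\le(1-\lambda_0/12)\|\xi\|_*^2.\tag{4}$$

*The steady state.* Apply Lemma 9 to the histories in order of length, scaling each $b$ by the feed amplitude received. This gives a vector $\xi$ with $\xi=\mathsf D\xi+e$. The output $\mathsf Z\xi$ is a unit vector, and measuring it samples the sequence exactly. The range of $\mathsf D$ is orthogonal to $e$, so $\|\xi\|_*^2=\|\mathsf D\xi\|_*^2+3$. By Eq. (4), $\|\xi\|_*^2\le36/\lambda_0$.

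*The actual run.* Just before the $k$th global tick, the interior state is
$$\frac1{\sqrt{4T}}\sum_{i<k}\mathsf D^ie=\frac{\xi-\mathsf D^k\xi}{\sqrt{4T}}.$$
The good part of the output is therefore $\frac12\mathsf Z\xi$ tensored with a uniform superposition of tags, up to an error of squared norm
$$\frac1{4T}\sum_{3T<k\le4T}\|\mathsf Z\mathsf D^k\xi\|^2\le\frac{\|\mathsf D^{3T}\xi\|^2}{4T}\le\frac{9}{\lambda_0T}e^{-\lambda_0T/4}.\tag{5}$$
One round of amplitude amplification turns amplitude $1/2$ into amplitude $1$. For large $c_0$, Eq. (5) makes the final error at most $\varepsilon$. The algorithm uses $O(T)$ queries. ∎

### 4.3 Algorithm 2

**Lemma 12.** *With exact flow steps, a round ends on $M$ with probability at least $1/2$, from every starting vertex.*

*Proof.* Consider one flow step from $z\notin M$ to a position $Z$. By Lemma 8 and the equation for $H_\alpha$,
$$\mathbb E[H_\alpha(Z);\text{ no stop}]=H_\alpha(z)-\sum_xd_xm_x\big(1+\alpha H_\alpha(x)\big)\le H_\alpha(z)-\sum_xd_xm_x.\tag{6}$$
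One of the $J$ values of $\eta$ gives $\zeta\in[1/2,1]$, and hence $\rho\ge4/(9R_{\max})$. By Cauchy–Schwarz, $\sum_xd_xg_x^2\ge H_\alpha(z)^2/W$. Therefore
$$\mathbb E_\eta\sum_xd_xm_x\ge H_\alpha(z)^2/\bar C.\tag{7}$$
Both inequalities also hold for $z\in M$.

Let $h_i$ be the expectation of $H_{\alpha_i}$ at the position after $i-1$ steps. Let $t_i$ be the expectation of $\sum_xd_xm_x$ in step $i$. In both cases, runs that have already stopped contribute zero. Eqs. (6) and (7), monotonicity of $H_\alpha$ and Jensen's inequality give
$$h_{i+1}\le h_i-t_i,\qquad t_i\ge h_i^2/\bar C .$$
Thus $1/h_{i+1}\ge1/h_i+1/\bar C$. Since $h_1\le\bar C$, it follows that $h_i\le\bar C/i$.

The probability of a stop is
$$2\sum_{i\le N}\alpha_it_i\le\frac1{4\ell\bar C}\sum_{i\le N}i(h_i-h_{i+1})\le\frac1{4\ell\bar C}\sum_{i\le N}h_i\le\frac14 .$$
By Eq. (2), the probability that there is no stop and the classical steps fail to reach $M$ is at most $2\alpha_{N+1}h_{N+1}\le1/4$. ∎

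*Proof of Theorem 4.* Let $\mu_x$ be the arrival distribution from $x$. Each of its entries is harmonic in $x$ off $M$. With exact flow steps, Lemma 8 shows that the final position $Z$ satisfies $\mathbb E\mu_Z=\mu_r$. By Lemma 12, $Z\in M$ except with probability $\varepsilon/2$, and in that case $\mu_Z$ is the point mass at $Z$. So the law of $Z$ is within $\varepsilon/2$ of $\mu_r$. Divide the remaining error $\varepsilon/2$ equally among the calls to Algorithm 1.

We have $\sum_{i\le N}1/\alpha_i=8\ell^2\bar C$. If $B=\lceil\sqrt C\rceil$, then $N=B$ and a round makes one call. It costs $O(\sqrt C\log^{3/2}C\log(1/\varepsilon))$ queries, followed by $O(\sqrt C\log^2C)$ classical steps. This gives the first bound.

For general $B$, apply Cauchy–Schwarz across the blocks. A round then costs
$$\widetilde O\big(N+\sqrt{CN/B}+C/N\big)=\widetilde O(C^{2/3}B^{-1/3}).$$
Only one block of history is stored at a time. ∎

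### 4.4 Consequences

Corollary 5 follows by deferring the measurements in Algorithm 2 and applying amplitude estimation [14].

*Proof of Corollary 6.* The mixing time is $O(H)$ [15, Ch. 4], so we may assume $t=O(H\log(1/\varepsilon))$.

Attach a marked leaf to each state $x$ by an edge of weight $\alpha d_x$, where $\alpha\le1$. The arrival distribution is then the law of the chain at an independent exponential time of mean $1/\alpha$.

Resistances in the original graph are at most $2H/W$, by the commute time identity. Route a unit flow from any state to the stationary distribution, and from there to the leaves. Its energy is at most $2H/W+1/(\alpha W)$. Theorem 4 therefore applies with $C=6H+3/\alpha$.

Let $p_s=e^{-s(I-P)}(r,\cdot)$. For $\operatorname{Re}s\ge0$, reversibility gives $\|p_s\|_1\le\sqrt{W/d_r}$. This is at most $\sqrt{H+1}$, because $W/d_r$ is the mean return time to $r$. For real $s\ge0$ the norm equals $1$. The three-lines theorem, applied in $\log s$, gives
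$$\|p_s\|_1\le(H+1)^{|\arg s|/\pi}.$$
For real $s>0$, Cauchy's estimate on a circle of radius $\Theta(s/\log H)$ now gives $\|\partial_sp_s\|_1=O(\log H/s)$.

Run the sampler $k$ times in succession, with $\alpha=k/t$ and error $O(\varepsilon/k)$. The total simulated time has mean $t$ and standard deviation $t/\sqrt k$. The resulting error is $O(\log H/\sqrt k)$, so $k=O(\varepsilon^{-2}\log^2H)$ suffices. If $t<k$, simulate the chain classically instead. ∎

## 5 Optimality of the algorithm

Take the path on $\{-\ell,\dots,\ell\}$ with root $0$ and both ends marked. Give the edge $\{i,i+1\}$ weight $e^{\beta i}$, where $0\le\beta\le1/\ell$. Then $WR_{\max}=\Theta(\ell^2)$, and the walk exits on the right with probability $e^{\beta\ell}/(1+e^{\beta\ell})$.

The oracles for $\beta$ and for $0$ can be chosen within $O(\beta)$ of each other in norm. Distinguishing them therefore takes $\Omega(1/\beta)$ queries. So sampling to small constant error requires $\Omega(\sqrt C)$ queries, and the estimation in Corollary 5 requires $\Omega(\sqrt C/\varepsilon)$ for small $\varepsilon$.

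## 6 The parameter $R_{\max}$

This section proves Theorem 7, with notation independent of Sections 2.2–4. We construct three hidden classes of marked vertices, indexed by $z\in\{0,\frac12,1\}$. The arrival *probability* is affine in $z$. For a fast quantum algorithm, the output *amplitude* is nearly affine in $z$. These statements are incompatible because the square root is strictly concave.

Fix an integer $k\ge1$. Constants may depend on $k$, and $t$ is an integer tending to infinity.

### 6.1 The graphs

We first define a weighted graph $\Theta$ of *types*. It has two junctions $j_0,j_1$ and four arms, indexed by $z\in\{0,\frac12,1,*\}$.

- Arm $z$ is a path $(z,0),\dots,(z,k)$ with unit weights. Its types other than $(z,0)$ are called *outer*.
- The type $(*,0)$ is joined to $j_1$ with weight $1$.
- For $z\ne*$, the type $(z,0)$ is joined to $j_1$ with weight $z$ and to $j_0$ with weight $1-z$.

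Let $\Lambda$ be the Laplacian of $\Theta$, and let $Q=I-\Lambda/t$. Let $\mathcal F$ be the space of functions $\varphi$ on $\Theta$ for which $\varphi(z,i)$ is affine in $z\in\{0,\frac12,1\}$ for each $i$. Both $\Lambda$ and $Q$ preserve $\mathcal F$.

The *bulk* has $m'=2tm^2$ vertices of each type, and $n=|\Theta|m'$ in total. We take $m=t^5$. Choose independent permutations $\sigma_1,\sigma_2$ of the bulk, each uniform subject to mapping exactly $m'Q(\theta,\theta')$ vertices of type $\theta$ to type $\theta'$. Add a unit edge from $x$ to $\sigma_c(x)$ for all $x$ and $c$, counting loops twice.

Let $S$ be the set of vertices of type $(*,k)$. Join each vertex of $S$ to the root with weight $1/t$. Join every other bulk vertex to its own marked leaf with weight $1/t$.

Consider a partial injection with $e_{\theta\theta'}$ arcs from type $\theta$ to type $\theta'$. By counting, $\sigma_c$ extends it with probability
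$$\frac{\prod_{\theta,\theta'}\big(m'Q(\theta,\theta')\big)_{e_{\theta\theta'}}}{\prod_\theta(m')_{e_{\theta\cdot}}\,(m')_{e_{\cdot\theta}}}.\tag{8}$$
Here $(x)_e$ is a falling factorial and a dot denotes a sum.

Let $\mathbb F$ be the free group on two generators, viewed as the $4$-regular tree. Let $\omega\in\Theta^{\mathbb F}$ be the tree-indexed Markov chain with transition matrix $Q$ and uniform marginals. By Eq. (8), this is the local limit of the bulk as $m\to\infty$.

**Lemma 13.** *With probability $1-o(1)$, we have $WR(r)=O(t)$. For $z\neq*$, the probability of arriving at a leaf attached to type $(z,k)$ converges in probability to a constant $\bar\mu_z$, and*
$$\sqrt{\bar\mu_{1/2}}>\tfrac12\big(\sqrt{\bar\mu_0}+\sqrt{\bar\mu_1}\big).$$

*Proof.* Let $u$ be the voltage with $u_r=1$ and the leaves grounded. Then $u_x$ is the probability that a bulk walk from $x$ is in $S$ after a geometric number of steps of mean $4t$. The arrival probability of the leaf at $x$ is proportional to its current $u_x/t$. The total current is $1/R(r)$.

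Suppose $O(t^2)$ arcs have been revealed. By Eq. (8), a further arc leads to a new vertex with type drawn from $Q$, up to error $O(t^2/n)$. So two independent walks from random starting vertices can be coupled, with probability $1-o(1)$, to walks on independent copies of $(\mathbb F,\omega)$.

The walk on $\mathbb F$ has speed $1/2$. Its final distance divided by $t$ therefore tends to an exponential variable of mean $2$. First and second moments now show that the averages of $u$ over the types converge in probability to
$$\bar u=(I+2\Lambda)^{-1}\mathbf 1_{(*,k)} .$$
This function is positive and lies in $\mathcal F$. Hence $1/R(r)=\Theta(n/t)$, while $W=\Theta(n)$. Also $\bar\mu_z$ is proportional to $\bar u(z,k)$, so it is affine in $z$.

It remains to show $\bar\mu_0\ne\bar\mu_1$. Away from $(*,k)$ we have $\Lambda\bar u=-\bar u/2<0$, so every such type has a neighbour with a larger value. An increasing path thus leads from $j_0$ to $(*,k)$. It passes through $j_1$, so $\bar u(j_1)>\bar u(j_0)$.

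If $\bar u$ agreed at the tips of arms $0$ and $1$, the equation $\Lambda\bar u=-\bar u/2$ would force agreement along those arms, and then at $j_0$ and $j_1$. This is a contradiction. ∎

### 6.2 What an algorithm can do

Name the bulk vertices by a uniformly random injection $\nu$ into a set of $K$ bit strings. Here $K$ is a power of two and a sufficiently large polynomial in $n$. A leaf carries its neighbour's name and a flag, so marking is visible from names.

We build the walk oracle from $O(1)$ possibly controlled calls to three operations.

- **(N)** Given $\nu(x)$ and $\sigma\in\{\sigma_1^{\pm1},\sigma_2^{\pm1}\}$, XOR $\nu(\sigma x)$ into an answer register.
- **(L)** Given $\nu(x)$, apply the phase $-1$ if $x\in S$.
- **(S)** Apply the reflection that exchanges a blank state $|0\rangle$ with $|S|^{-1/2}\sum_{x\in S}|\nu(x)\rangle$.

The first two act trivially on unused names. At a bulk vertex, the oracle computes the neighbours, prepares $\phi_x$ and uncomputes. At the root it applies (S).

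Consider an algorithm making $q\le t$ such calls. Let $p_z$ be the probability, averaged over the instance, that it outputs a leaf attached to type $(z,k)$.

We compare it with a process in which the hidden graph is replaced by copies of $(\mathbb F,\omega)$. A *cluster* is a finite non-empty subset of $\mathbb F$ with distinct names on its points, considered up to left translation. The hidden space is
$$\bigoplus_{\{D_1,\dots,D_j\}}L^2(\omega)^{\otimes j},$$
summed over finite families of clusters with disjoint names. Each cluster carries a function of $\omega$, which is translated along with it.

A *cluster process* starts from the empty family. It alternates unitaries on the algorithm's registers with possibly controlled contractions of three kinds.

- **(N)** Replace the cluster containing the queried name by a superposition of clusters that differ from it at most at one neighbour of that point. The functions are unchanged. The coefficients may act on the algorithm's registers, but do not depend on the functions.
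- **(L)** Multiply the function of that cluster by $1-2[\omega_g=(*,k)]$, where $g$ has the queried name.
- **(S)** Apply $I-(|0\rangle-\mathsf B)(|0\rangle-\mathsf B)^\dagger$. The map $\mathsf B$ writes each unused name into the register with amplitude $K^{-1/2}$. It also adds a one-point cluster $\{g\}$ with that name and the function $\sqrt{|\Theta|}\,[\omega_g=(*,k)]$.

The first two act trivially if the name is absent. Let $p_z^\infty$ be the squared norm of the final state after multiplication by $[\omega_g=(z,k)]$, where $g$ has the output name. The multiplier is zero if there is no such point or if the output is not flagged as a leaf.

**Lemma 14.** *There is a cluster process with $q$ calls such that $|p_z-p_z^\infty|=o(1)$, uniformly over algorithms with $q\le t$.*

The proof is in Appendix A.

### 6.3 A nearly invariant subspace

For a finite subtree $E\subset\mathbb F$, let $\mathcal A(E)$ be the span of two kinds of *generator*:

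1. the functions $\varphi(\omega_g)$, with $g\in E$ and $\varphi\in\mathcal F$;
2. the indicators that a connected subset of $E$ carries a prescribed pattern of outer types of arm $*$.

Root $E$ at a point $o$, and suppose its depth is at most $q$. On the event $\omega_o=(z,k)$, consider the points of $E$ whose types are outer types of arm $z$. Let $\mathcal C$ be the component of $o$ among these points, together with its types. Put
$$T_z\Psi=[\omega_o=(z,k)]\,\mathbb E[\Psi\mid\mathcal C],\qquad\Delta=\sqrt{q\,(q/t)^k}.$$

**Lemma 15.** *Every $\Psi\in\mathcal A(E)$ has the following properties.*

*(a) For each of the four arms, $\big\|[\omega_o=(z,k)]\Psi-T_z\Psi\big\|\le\Delta\|\Psi\|$.*

*(b) $T_*\Psi\in\mathcal A(E)$.*

*(c) Erasing the arm index from $\mathcal C$ embeds the ranges of $T_0,T_{1/2},T_1$ isometrically in one space. In that space, $T_{1/2}\Psi=\frac12(T_0\Psi+T_1\Psi)$.*

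*Proof.* Fix an expansion of $\Psi$ in generators. For $u\ne o$, let $\Psi_u$ be the sum of the terms supported strictly below $u$. Put $s_u=\operatorname{Var}(\Psi_u\mid\omega_u=(z,0))$.

When $\omega_u=(z,0)$, every generator of the second kind that involves $u$ vanishes. In that case $\Psi$ depends on the points below $u$ only through the summand $\Psi_u$.

(a) Every point on the outer boundary of $\mathcal C$ in $E$ has type $(z,0)$. Given $\mathcal C$, the subtrees below these points are independent. So $\operatorname{Var}(\Psi\mid\mathcal C)$ is the sum of $s_u$ over the boundary.

Passing from $(z,0)$ to $(z,k)$ in at most $q$ steps requires $k$ specified moves, each of probability $1/t$. Thus
$$\Pr[\omega_o=(z,k),\ \omega_u=(z,0)]\le(q/t)^k/|\Theta| .$$
The squared error is therefore at most $(q/t)^k\sum_us_u/|\Theta|$.

Now fix a depth $i$. Condition on all types except those strictly below the depth-$i$ points of type $(z,0)$. The expected conditional variance of $\Psi$ equals $\sum_{|u|=i}s_u/|\Theta|$, and it is at most $\|\Psi\|^2$. Summing over $1\le i\le q$ proves (a).

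(b) The indicator of a value of $\mathcal C$ is a pattern indicator times a product, over boundary points $u$, of $1-[\omega_u\text{ is an outer type of arm }*]$. Expanding this product gives generators of the second kind.

(c) Transitions out of outer types are the same on the three arms. So the law of $\mathcal C$, with its arm index erased, does not depend on $z$. It remains to check that the conditional expectation of each generator is affine in $z$.

For a generator $\varphi(\omega_g)$, this expectation has the form $\varphi(z,i)$ or $(Q^i\varphi)(z,0)$. A generator of the second kind vanishes if it meets $\mathcal C$ or its boundary. Otherwise it lies below one boundary point, and its expectation is a fixed multiple of $(Q^i\mathbf 1_\theta)(z,0)$ for a type $\theta$ on arm $*$. All these expressions are affine, because $\mathbf 1_\theta\in\mathcal F$ and $Q\mathcal F\subseteq\mathcal F$. ∎

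*Proof of Theorem 7.* For a cluster $D$ of diameter at most $i$, let $E_i(D)$ be the set of points within distance $i$ of every point of $D$. This is a finite subtree containing $D$. Let $\mathcal G_i$ be the subspace in which every cluster $D$ has diameter at most $i$ and its tensor factor is $\mathcal A(E_i(D))$.

The initial state lies in $\mathcal G_0$, and the algorithm's own unitaries preserve each $\mathcal G_i$. A call to (N) changes $D$ to a cluster $D'$ within distance one of it, so $E_i(D)\subseteq E_{i+1}(D')$. Hence (N) maps $\mathcal G_i$ into $\mathcal G_{i+1}$. So does (S), which only adds a generator or contracts a tensor factor.

By Lemma 15(a) and (b), a call to (L) maps each unit vector of $\mathcal G_i$ to within $2\Delta$ of $\mathcal G_{i+1}$. Here we use that operator norm bounds survive direct sums and tensoring with the identity. All calls are contractions, so the final state is within $2q\Delta$ of a vector $\Phi\in\mathcal G_q$ of norm at most one.

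Apply $T_z$ to the factor containing the output name, rooted at that point. Lemma 15(a) gives $\big|\sqrt{p_z^\infty}-\|T_z\Phi\|\big|\le(2q+1)\Delta$. Lemma 15(c), the triangle inequality and Lemma 14 then yield
$$\sqrt{p_{1/2}}\le\tfrac12\big(\sqrt{p_0}+\sqrt{p_1}\big)+O(q\Delta)+o(1).\tag{9}$$

Choose $k$ with $k/(k+3)>1-\delta$. Choose $t=\Theta(C)$ so that $WR(r)\le C$ with probability $1-o(1)$. The graphs have $O(t^{11})$ vertices and names of $O(\log t)$ bits.

An algorithm with fewer than $C^{1-\delta}$ queries has $q=O(t^{1-\delta})$, so $q\Delta=q^{(k+3)/2}t^{-k/2}\to0$. If its error is at most $\varepsilon$, then $|p_z-\bar\mu_z|\le\varepsilon+o(1)$. For $\varepsilon$ small enough in terms of $k$, Eq. (9) contradicts Lemma 13. ∎

## 7 Future directions

The full speedup of Theorem 4 keeps $O(\sqrt C)$ flow samples coherent. With a constant number of registers we obtain $\widetilde O(C^{2/3})$ queries, which only partly answers the question about memory raised in [7]. It is open whether this trade-off is necessary.

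The graphs of Theorem 7 have a root of large degree. It would be interesting to know the complexity of sampling, in terms of $WR(r)$, on unweighted graphs of bounded degree. We also do not know whether Corollary 6 holds with polylogarithmic dependence on $1/\varepsilon$.

## Appendix A. Proof of Lemma 14

Fix the algorithm, $t$ and the set of $K$ names. We define an idealised process for every value of $m$ and show that it is accurate at $m=t^5$. We then identify its limit as $m\to\infty$ and bound the rate of convergence.

**Recording the names.** Give each bulk vertex a register whose basis consists of the names and a symbol $\bot$. Basis states of these registers are called databases.

Let $P_{x,a}$ project onto the databases in which $x$ has name $a$. Let $\mathsf J$ project onto those with no repeated name. Let $X_y$ XOR the name of $y$, if it has one, into the answer register. For queried name $a$, the three operations are
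$$I-\sum_xP_{x,a}+\sum_xP_{x,a}X_{\sigma x}P_{x,a},\qquad I-2\sum_{x\in S}P_{x,a},\qquad I-(|0\rangle-\mathsf A)(|0\rangle-\mathsf A)^\dagger,$$
where
$$\mathsf A=|S|^{-1/2}\sum_{x\in S}\sum_a|a\rangle\otimes P_{x,a}.$$
We multiply all these maps by $\mathsf J$ on both sides, which makes them contractions. Starting from the uniform superposition of all namings reproduces the true experiment, up to the probability $O(n^2/K)$ of a repeated name.

Following [10], let $\mathsf C_x$ be the reflection that exchanges $\bot$ with the uniform superposition of names in register $x$. Conjugate the whole computation by $\bigotimes_x\mathsf C_x$. The initial database becomes empty. Since $\|\mathsf C_x|a\rangle-|a\rangle\|=\sqrt{2/K}$, each $P_{x,a}$ changes by $O(K^{-1/2})$. The same holds for each projector that tests two registers for equal names, so $\mathsf J$ changes by $O(n^2K^{-1/2})$.

Up to error $O(K^{-1/2})$, the term of $\mathsf A$ for the vertex $x$ becomes $\sum_a|a\rangle\otimes P_{x,a}\mathsf C_x$. On $\bot$, this creates a uniformly random name. On an occupied register, it is a contraction that leaves the register occupied. On databases with at most $q+1$ entries, the conjugate of $\mathsf A$ is therefore within $O(q/\sqrt n+n^{O(1)}/\sqrt K)$ of
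$$\mathsf B=(|S|K)^{-1/2}\sum_{x\in S}\sum_a|a\rangle\otimes\mathsf J\,|a\rangle\langle\bot|_x\,\mathsf J .$$
The same holds for the adjoints. The map $\mathsf B$ is a contraction, because distinct databases have orthogonal images of norm at most one.

The *idealised process* starts from the empty database. It uses the three formulas above, with $X_y$ replaced by $\mathsf C_yX_y\mathsf C_y$ and $\mathsf A$ replaced by $\mathsf B$. For every $m$, its calls are contractions that add at most one entry.

Let $p_z(m)\in[0,1]$ be the expected squared norm of the part of its final state in which the output is a leaf whose name is recorded at a vertex of type $(z,k)$. Replacing the calls one at a time gives, at $m=t^5$,
$$|p_z-p_z(m)|=O\big(q^2/\sqrt n+qn^{O(1)}/\sqrt K\big)=o(1).$$

**The limit.** Now let $m\to\infty$ with everything else fixed. The permutations define a right action of $\mathbb F$ on the bulk. Let $\omega^x_g$ be the type of $xg$.

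For clusters $D_1,\dots,D_j$ with disjoint names, and functions $\Psi_i$ of finitely many types, consider the vector
$$n^{-j/2}\sum_{x_1,\dots,x_j}\ \prod_i\Psi_i(\omega^{x_i})\ |x_1D_1\cup\dots\cup x_jD_j\rangle.\tag{10}$$
The sum runs over tuples whose balls of a sufficiently large fixed radius are disjoint trees.

By first and second moments in Eq. (8), the excluded fraction of tuples tends to zero in probability, and the empirical law of each finite pattern tends to its law under $\omega$. Inner products of the vectors (10) therefore converge to those of the hidden space of Section 6.2.

Up to vectors whose norm tends to zero, the calls act on (10) as follows.

- (N) changes the entry at one neighbour of the queried point. Its coefficients depend only on the named clusters and the algorithm's registers.
- (L) multiplies one function by $1-2[\omega_g=(*,k)]$.
- $\mathsf B$ adds a one-point cluster with function $\sqrt{|\Theta|}\,[\omega_g=(*,k)]$, because $|S|=n/|\Theta|$.
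- $\mathsf B^\dagger$ removes a one-point cluster and takes the inner product with that function. Removing a point from a larger cluster is injective on tuples, so it contributes only $O(n^{-1/2})$.

Only finitely many vectors (10) occur in the computation. The limit maps are contractions, since they are limits of contractions. They define a cluster process, and $p_z(m)\to p_z^\infty$.

**The rate.** Expand $p_z(m)$ as a sum over sequences of databases and over the arcs read by (N). Each term involves $O(q)$ vertices and at most $2q$ arcs. It is a product of three factors:

- the probability (8) that these arcs are present, for each permutation;
- $O(q)$ factors of $|S|^{-1/2}=1/(\sqrt{2t}\,m)$;
- a number that is independent of $m$ and invariant under type-preserving relabelling of vertices.

Summing over relabellings gives falling factorials in $m'$. The factor
$$\beta(m)=\prod_{i<2q}(1-i/m')^{4|\Theta|}$$
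clears all denominators other than powers of $m$. Hence $\beta(m)p_z(m)$ is a Laurent polynomial in $m$ with exponents of size $O(q)$. It is bounded as $m\to\infty$, so it equals $F(1/m)$ for a real polynomial $F$ of degree at most $s=O(t)$. Moreover $F(0)=p_z^\infty$, and $|F(1/m)|\le1$ for all integers $m\ge1$.

Put $m_0=2s^2$, and let $\|F\|$ be the maximum of $|F|$ on $[0,1/m_0]$. Markov's inequality for polynomials gives $\|F'\|\le2s^2m_0\|F\|$. Every point of the interval is within $1/(2m_0^2)$ of some $1/m$ with $m\ge m_0$. Therefore $\|F\|\le1+\|F\|/2$, so $\|F\|\le2$. It follows that
$$|F(1/m)-F(0)|\le8s^4/m\qquad(m\ge m_0).$$
At $m=t^5$ this is $o(1)$, and so is $1-\beta(m)=O(q^2/m')$. ∎

## References

1. M. Jarret and K. Wan, Improved quantum backtracking algorithms using effective resistance estimates, arXiv:1711.05295.
2. A. Montanaro, Quantum walk speedup of backtracking algorithms, arXiv:1509.02374.
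3. A. Belovs, Quantum walks and electric networks, arXiv:1302.3143.
4. S. Piddock, Quantum walk search algorithms and effective resistance, arXiv:1912.04196.
5. S. Apers, A. Gilyén and S. Jeffery, A unified framework of quantum walk search, arXiv:1912.04233.
6. S. Apers and S. Piddock, Elfs, trees and quantum walks, arXiv:2211.16379.
7. S. Apers, J. Roland and Y. Zhang, Elfs, transducers and quantum walks, arXiv:2605.30013.
8. A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, arXiv:2311.15873.
9. S. Apers and A. Sarlette, Quantum fast-forwarding: Markov chains and graph property testing, arXiv:1804.02321.
10. M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.
11. J. Carolan, A. M. Childs, M. Coudron, A. S. Gilani, D. Miloschewsky and S. Podder, Algorithmic wave-particle duality: pathfinding in welded trees is hard, arXiv:2611.05912.
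12. S. Aaronson and Y. Shi, Quantum lower bounds for the collision and the element distinctness problems, J. ACM 51 (2004).
13. C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, A new approach to strong convergence, arXiv:2405.16026.
14. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, arXiv:quant-ph/0005055.
15. D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.
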